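\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\fm}{\mathfrak{m}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\newtheorem{theorem}{Theorem}
\renewcommand{\thetheorem}{\Alph{theorem}}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}

\title{Wasserstein GANs with Gradient Penalty Can Have a Lavrentiev Gap\\ Just Below Bounded Variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Milne and Nachman showed that, for bounded densities, the objective of Wasserstein GANs with Gradient Penalty (WGAN-GP), maximized over smooth critics, equals a congested transport cost. Under additional positivity and support assumptions, they also showed that this value is the maximum over the natural weighted Sobolev space, and that the gradient of an optimal critic gives the momentum of the optimal flow. We determine how far this second result extends. It holds for all bounded densities of bounded variation, whatever their supports. With any fractional loss of regularity it is false. In every dimension $d\ge2$ we construct continuous densities, lying in $W^{s,1}$ for all $s<1$, for which smooth functions are not dense in the weighted space. When the penalty parameter is small compared with the size of the domain, every Lipschitz critic then misses the optimal value by a fixed factor, and the momentum formula fails for every optimal critic. This happens although the penalty weight is continuous and has a locally integrable reciprocal. In classical examples of such Lavrentiev gaps the weight is chosen freely. Here it is dictated by the WGAN-GP sampling rule, which charges every segment between the two distributions. We control all of these segments at once by a construction modelled on sets without three-term arithmetic progressions.
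\end{abstract}

\section{Introduction}\label{sec:intro}

A Wasserstein GAN \cite{ACB} compares a generated distribution $\mu$ with a data distribution $\nu$ by training a critic $u$, ideally $1$-Lipschitz, to separate them. In WGAN-GP \cite{Gul} the Lipschitz constraint is replaced by a penalty. With the one-sided penalty, the critic maximizes
\begin{equation}\label{eq:J}
J_\lambda(u)=\int u\,d\mu-\int u\,d\nu-\frac\lambda2\int(|\nabla u|-1)_+^2\,d\sigma .
\end{equation}
Here $\sigma$ is the law of $(1-t)X+tY$, where $X\sim\mu$, $Y\sim\nu$ and $t\sim\mathrm{Unif}[0,1]$ are independent.

Milne and Nachman \cite{MN} studied \eqref{eq:J} on two spaces. The first is $H^1(\Omega)$, which gives the same supremum as smooth or Lipschitz critics. For all bounded densities they identified this supremum with a congested transport cost. The second is the weighted space $H^1(\Omega,\sigma)$ suggested by the penalty. There they proved that an optimal critic exists, that the optimal value is unchanged, and that the gradient of the critic gives the momentum of the optimal flow. For these three conclusions they assumed that one density is bounded below on $\Omega$ and that the other vanishes near $\partial\Omega$.

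One may suspect that these assumptions serve only to make $\sigma$ a nondegenerate weight. After all, $\sigma$ is an average of convolutions and is more regular than the densities that produce it. We show that the truth depends on the regularity of the densities, and that the threshold is one full derivative in $L^1$.

Our contributions are the following.
\begin{enumerate}[i.]
\item For all bounded densities, the weighted space satisfies a dimension-free Poincar\'e inequality and contains an optimal critic.
\item If the densities also have bounded variation, then smooth critics are dense, the two values agree, and the momentum formula holds. The same is true without any regularity if one density is positive almost everywhere, or if $d=1$.
\item In every dimension $d\ge2$ there are continuous densities in $\bigcap_{s<1}W^{s,1}$ for which the two values differ. Such a difference is called a Lavrentiev gap. This is our main result.
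\item In that example no optimal critic satisfies the momentum formula. Moreover, a positive fraction of the optimal traffic passes through a set of zero $(d-1)$-dimensional measure on which the ``speed limit'' $\sigma$ is zero.
\end{enumerate}
Section \ref{sec:background} recalls what we need from congested transport. Section \ref{sec:main} states the theorems and Section \ref{sec:related} compares them with earlier work. Section \ref{sec:proof} gives the construction and the main steps, whose proofs are in Appendix \ref{sec:appendix}. Section \ref{sec:discussion} discusses what remains open.

\section{Background on congested transport}\label{sec:background}

Throughout, $\Omega\subset\RR^d$ is open, bounded and convex. The measures $\mu$ and $\nu$ have bounded densities $f$ and $g$ on $\Omega$, which we extend by zero. Write $f_r=r^{-d}f(\cdot/r)$. Then $\sigma$ has the density
\begin{equation}\label{eq:sigma}
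\sigma(z)=\int_0^1\sigma_t(z)\,dt,\qquad
\sigma_t(z)=f_{1-t}*g_t(z)=(1-t)^{-d}\int f\Big(\frac{z-tq}{1-t}\Big)g(q)\,dq .
\end{equation}

A traffic plan \cite{CJS} is a probability measure $Q$ on absolutely continuous curves $\Gamma:[0,1]\to\overline\Omega$ under which $\Gamma(0)\sim\mu$ and $\Gamma(1)\sim\nu$. Its intensity $i_Q$ and its flow $\ww_Q$ are the measures given by
\[
\int\phi\,di_Q=\iint_0^1\phi(\Gamma)|\Gamma'|\,dt\,dQ,\qquad
\int\xi\cdot d\ww_Q=\iint_0^1\xi(\Gamma)\cdot\Gamma'\,dt\,dQ .
\]
The congested transport problem of \cite{MN} is
\begin{equation}\label{CP}\tag{$CP_\lambda$}
\inf\Big\{\int_\Omega\Big(\frac{i_Q^2}{2\lambda\sigma}+i_Q\Big)dz\ \Big|\ Q\text{ a traffic plan with }i_Q\in L^2(\Omega)\Big\},
\end{equation}
with the conventions $0/0=0$ and $a/0=+\infty$ for $a>0$. To a critic $u$ we associate the vector field
\[
\ww[u]=-\lambda\sigma\,(|\nabla u|-1)_+\frac{\nabla u}{|\nabla u|},
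\]
taken to be zero where $\sigma=0$ or $\nabla u=0$. We use the following parts of \cite[Theorem A]{MN}, valid for all bounded densities.
\begin{enumerate}[(MN1)]
\item Problem \eqref{CP} has a solution, and its value is finite and equal to $\sup_{H^1(\Omega)}J_\lambda$. All solutions have the same flow $\ww_0$, and their intensity is $|\ww_0|$.
\item If $u\in H^1(\Omega)$ is within $\epsilon$ of this supremum, then $\|\ww_0-\ww[u]\|_{L^2(\Omega)}^2\le C\epsilon$.
\end{enumerate}

\section{Main results}\label{sec:main}

\subsection{Definition of the optimization problems}

By Lemma \ref{lem:sigma} below, $\sigma$ is bounded and continuous, and the open set $U=\{\sigma>0\}\subset\Omega$ carries both $\mu$ and $\nu$. Let $\|\cdot\|_\sigma$ be the norm of $L^2(\sigma)$. The critics of finite energy form the Hilbert space
\[
\cW=\{u\in H^1_{\rm loc}(U)\mid \|u\|_\sigma^2+\|\nabla u\|_\sigma^2<\infty\}.
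\]
Let $\cH$ be the closure of $C^\infty(\overline\Omega)$ in $\cW$. It is also the closure of $H^1(\Omega)$. The two problems are
\begin{align}
&\sup\{J_\lambda(u)\mid u\in H^1(\Omega)\},\label{GP}\tag{$GP_\lambda$}\\
&\sup\{J_\lambda(u)\mid u\in\cW\}.\label{tGP}\tag{$\widetilde{GP}_\lambda$}
\end{align}
In \cite{MN} the second problem is posed on $H^1(\Omega,\sigma)$, the space of functions of finite weighted norm that have a weak gradient in all of $\Omega$. After restriction to $U$, this space lies between $H^1(\Omega)$ and $\cW$. It equals $\cW$ when $U=\Omega$, as in \cite{MN}, and it also equals $\cW$ in our counterexample. So our conclusions about the optimal value do not depend on which definition is used.

\subsection{Statement of the main results}

The first theorem covers contributions i and ii. We write $(u)_\sigma=\int u\,d\sigma$.

\begin{theorem}\label{thm:A}
Let $f$ and $g$ be bounded probability densities on $\Omega$, and let $\lambda>0$.
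\begin{enumerate}
\item Every $u\in\cW$ lies in $L^2(\mu+\nu)$ and satisfies $\|u-(u)_\sigma\|_\sigma\le2\diam(\Omega)\|\nabla u\|_\sigma$. Problem \eqref{tGP} has a solution.
\item A solution $u_0$ of \eqref{tGP} satisfies the momentum formula $\ww_0=\ww[u_0]$ if and only if $\sup\eqref{GP}=\max\eqref{tGP}$.
\item Suppose that $f,g\in BV(\RR^d)$, or that $U$ is convex. Then $\cH=\cW$, so the two values agree and the momentum formula holds. The set $U$ is convex if $f>0$ almost everywhere in $\Omega$, and also if $d=1$.
\end{enumerate}
\end{theorem}

This contains the existence, equality and momentum statements of \cite[Theorem B]{MN}, which assumes $\inf_\Omega f>0$ and $g=0$ near $\partial\Omega$. The second theorem covers contributions iii and iv. It shows that $BV$ cannot be replaced by any fractional Sobolev space $W^{s,1}$.

\begin{theorem}\label{thm:B}
Let $d\ge2$. There exist a bounded open convex polytope $\Omega\subset\RR^d$, constants $c,\lambda_0>0$, and probability densities
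\[
f,g\in C(\RR^d)\cap\bigcap_{0<s<1}W^{s,1}(\RR^d)
\]
vanishing outside $\Omega$, such that the following hold for all $0<\lambda\le\lambda_0$.
\begin{enumerate}
\item The set $\Sigma=\{z\in\Omega\mid\sigma(z)=0\}$ has zero $(d-1)$-dimensional Hausdorff measure, $1/\sigma\in L^1_{\rm loc}(\Omega)$, and $H^1(\Omega,\sigma)=\cW$.
\item $C^\infty(\overline\Omega)$ is not dense in $H^1(\Omega,\sigma)$.
\item $\max\eqref{tGP}\ge(1+c)\sup\eqref{GP}>0$.
\item Every solution $u_0$ of \eqref{tGP} has $\ww[u_0]\ne\ww_0$.
\item Every solution of \eqref{CP} gives positive probability to curves that meet $\Sigma$.
\end{enumerate}
\end{theorem}

If the data are dilated by a factor $R$, the new values at $\lambda$ are $R$ times the old values at $\lambda/R$. This follows from the substitution $u\mapsto Ru(\cdot/R)$. Hence there is a counterexample for every prescribed $\lambda>0$.

\section{Related work}\label{sec:related}

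On the side of generative models, the closest work is \cite{MN}. Its proof of density compares $\sigma$ with the distance to $\partial\Omega$, which is where the extra assumptions enter. Our Poincar\'e inequality extends the integration along segments used there to bound $\int u(f-g)$. The papers \cite{Sta,KKB} measure the discrepancy between WGAN-GP and the Wasserstein 1 distance, and \cite{BST} studies the restriction of Lipschitz critics to neural networks. Energy gaps between Barron and Lipschitz functions in other variational problems are studied in \cite{RW}. The gap found here remains when all Lipschitz critics are allowed. We know of no earlier example of it for WGAN-GP, and of no earlier weakening of the assumptions of \cite[Theorem B]{MN}.

On the side of weighted Sobolev spaces, $1/\sigma\in L^1_{\rm loc}$ is the standard condition for $H^1(\Omega,\sigma)$ to be complete \cite{KO}. It does not imply density of smooth functions, as shown by Chiad\`o Piat and Serra Cassano \cite{CS} and by Zhikov \cite{Zhi}. Gaps built on Cantor sets are due to Fonseca, Mal\'y and Mingione \cite{FMM} and, in a form covering weighted energies, to Balci, Diening and Surnachev \cite{BDS}. We take from \cite{Zhi,BDS} the way of certifying non-density: one finds a function with different constant values on opposite cones, and a finite-energy flow through the tips of the cones. In those works the weight is chosen to fit the function. Our task is to obtain a suitable weight from \eqref{eq:sigma}, with bounded $f$ and $g$. For this we use the digit argument behind progression-free sets \cite{ET}, in the spirit of its use for excluding unwanted incidences in \cite{RS}.

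That smooth functions are dense when the zero set of the weight has zero capacity is classical; see \cite{Zhi} and \cite[Proposition 2.7]{CM}. What is new in statement 3 of Theorem \ref{thm:A} is the verification of this condition for \eqref{eq:sigma}. The criterion $\sqrt\sigma\in H^1_{\rm loc}(\RR^d)$ of \cite{RZ,Tol} does not suffice. It fails already when $\mu$ and $\nu$ are uniform on $(0,1)$, where $\sigma(z)=-2z\log z-2(1-z)\log(1-z)$.

\section{Proof of the main theorems}\label{sec:proof}

Both theorems turn on whether a flow of finite energy can reach the zero set of $\sigma$. For $BV$ densities, $\Delta\sigma$ is a finite measure up to a logarithmic loss, and this is just enough to rule out such a flow. In the counterexample, $\sigma$ vanishes on a Cantor set, but is at least $c\delta\log^{14}(1/\delta)$ at distance $\delta$ above and below each of its points. This is enough to let a flow through.

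\subsection{Properties of $\sigma$}\label{sec:sigma}

\begin{lemma}\label{lem:sigma}
The function $\sigma$ is bounded and continuous on $\RR^d$, and $U\subset\Omega$. If $p$ and $q$ are Lebesgue points of $f$ and $g$ respectively, with $f(p),g(q)>0$, then $[p,q]\subset U$. In particular $\mu(U)=\nu(U)=1$. If $f$ and $g$ are continuous, $U$ is the union of these segments.
\end{lemma}

\begin{lemma}\label{lem:poincare}
Let $D=\diam(\Omega)$. For $u\in\cW$, both $\|u\|_{L^2(\mu)}$ and $\|u\|_{L^2(\nu)}$ are at most $\|u\|_\sigma+D\|\nabla u\|_\sigma$, and
\[
\Big|\int u(f-g)\Big|\le D\|\nabla u\|_\sigma,\qquad \|u-(u)_\sigma\|_\sigma\le2D\|\nabla u\|_\sigma .
\]
Consequently $U$ is connected, $J_\lambda$ is continuous on $\cW$, and $J_\lambda$ attains its supremum on each of $\cH$ and $\cW$.
\end{lemma}

Both lemmas are proved in Appendix \ref{app:sigma}.

\subsection{Proof of Theorem \ref{thm:A}}\label{sec:proofA}

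Say that an open set $V$ \emph{admits cutoffs} if there are $\eta_j\in C_c^\infty(V)$ with $0\le\eta_j\le1$ and $\|\nabla\eta_j\|_\sigma\to0$, such that on each compact subset of $V$ we have $\eta_j=1$ for all large $j$.

\begin{lemma}\label{lem:cutoff}
Every bounded open convex set $V$ with $\mu(V)=\nu(V)=1$ admits cutoffs. If $f,g\in BV(\RR^d)$, then $U$ admits cutoffs.
\end{lemma}

Statement 1 of Theorem \ref{thm:A} is contained in Lemma \ref{lem:poincare}. Statement 2 follows from (MN1), (MN2) and convexity, and statement 3 follows from Lemma \ref{lem:cutoff}. The details are in Appendix \ref{app:A}.

\subsection{Proof of Theorem \ref{thm:B}}\label{sec:proofB}

Most of the work is in the plane, with $f=g=\rho$. Placing mass of bounded density at the two ends of a strip of width $\omega$ contributes only about $\omega$ to $\sigma$ inside the strip. To get more, we let many strips of different slopes cross at the same place. The sampling rule then also joins the left end of each strip to the right end of every other strip. The main point is to choose heights and slopes so that all these unwanted segments miss a prescribed obstacle.

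\subsubsection{The obstacle}

Points of the plane are written $z=(x,y)$. Fix a large integer $N$, and for $n\ge N$ put
\[
L_n=2^{-n}n^{-11},\qquad \gamma_n=L_n/n,\qquad h_n=2^{-n^2/3},\qquad \tau_n=n^{-4}h_n,\qquad \psi_n=h_n/L_n .
\]
The first two are horizontal scales, the next two are vertical scales, and $\psi_n$ is a slope. We have
\begin{equation}\label{eq:scales}
\frac{\psi_n}{h_{n-1}}=n^{11}2^{(n+1)/3},\qquad \frac{h_{n-2}}{\psi_n}=n^{-11}2^{(n-4)/3}.
\end{equation}
Thus $\psi_n$ lies between two consecutive vertical scales, and is exponentially far from both. The ratios $h_{n+1}/h_n$, $\psi_{n+1}/\psi_n$ and $h_{n-1}/\gamma_n$ decay at least exponentially, and $L_{n-1}\le3L_n$. All numerical inequalities below hold once $N$ exceeds an absolute constant. The constants $c$ and $C$ may depend on $N$, but not on $n$.

A \emph{node} of level $n\ge N$ is a word $w=(w_{N+1},\dots,w_n)$ with letters in $\{0,1\}$. The empty word $\varnothing$ has level $N$. \emph{From now on, $w$ denotes a node of level $n-1$}, so its children $w0$ and $w1$ have level $n$.

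Let $I_\varnothing=[0,L_N]$. Let $I_{w0}$ and $I_{w1}$ be the leftmost and rightmost closed subintervals of $I_w$ of length $L_n$. The distance between them is $L_{n-1}-2L_n\ge22\gamma_n$. Put
\[
x_w=\min I_w,\qquad y_w=\sum_jw_jh_j,\qquad z_w=(x_w,y_w).
\]
Along the prefixes of any infinite binary word, the points $z_w$ converge. We call the word the \emph{address} of the limit, and let $Z$ be the Cantor set of all such limits. Note that $z_w\in Z$, with address $w000\dots$. Since $2^nL_n\to0$, the set $Z$ has zero length.

Above each node we place a thin \emph{lid}, with holes over the two children:
\[
\Lambda_w=\{x\mid\dist(x,I_w)\le3\gamma_{n-1},\ \dist(x,I_{w0}\cup I_{w1})\ge2\gamma_n\}\times[y_w+2h_n,\ y_w+2h_n+\tau_n].
\]
The points of $\Lambda_w$ are given the finite address $w2$. The \emph{obstacle} is $\cO=Z\cup\bigcup_w\Lambda_w$. We have $2\sum_{j>n}h_j+\tau_{n+1}\le\tau_n$. Hence, if the address of $(x,y)\in\cO$ begins with $wa$, where $a\in\{0,1,2\}$, then
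\begin{equation}\label{eq:address}
\dist(x,I_w)\le3\gamma_{n-1},\qquad 0\le y-y_w-ah_n\le\tau_n .
\end{equation}
In particular, the lids are disjoint from each other and from $Z$.

Next we divide up a neighbourhood of $Z$. Define
\begin{align*}
P_w&=\{\dist(x,I_w)\le20L_{n-1},\ |y-y_w|\le h_{n-1}/2\}, & T_w&=P_w\setminus(B_{w0}\cup B_{w1}),\\
B_w&=\{\dist(x,I_w)\le4\gamma_{n-1},\ |y-y_w|\le h_{n-1}/2\}, & T_w^*&=T_w\cap\{\dist(x,I_{w0}\cup I_{w1})\le\gamma_n\},
\end{align*}
and for $z\in P_w$ let
\[
\omega_w(z)=n^{-4}\max(h_n,|y-y_w|).
\]
We have $B_w\subset P_w$, and along an infinite word the boxes $B_w$ shrink to a point of $Z$. So the sets $T_w$ cover $P_\varnothing\setminus Z$. The smaller sets $T_w^*$ cover the tips of the double cones
\[
K(z^0)=\{(x,y)\mid |x-x^0|\le|y-y^0|,\ y\ne y^0\},\qquad z^0=(x^0,y^0)\in Z .
\]

\begin{lemma}\label{lem:cones}
The cones $K(z^0)$ are disjoint from $\cO$. If $z\in K(z^0)$ and $\delta=|y-y^0|\le h_N/4$, then there is a node $w$ with $z\in T_w^*$ and $h_n/4\le\delta\le3n^4\omega_w(z)$.
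\end{lemma}

\subsubsection{The strips}

For $z=(x,y)\in T_w$ and $\theta>0$, the \emph{strip} attached to $w$ with centre $z$ and slope $\theta$ is
\[
S=\{(x',y')\mid |y'-\ell_S(x')|<\omega_S\},\qquad \ell_S(x')=y+\theta(x'-x),\qquad \omega_S=\omega_w(z).
\]

\begin{lemma}\label{lem:slopes}
For each $z\in T_w$, one of the intervals $[n^{-4}\psi_n,2n^{-4}\psi_n]$ and $[n^{-1}\psi_n,2n^{-1}\psi_n]$, which we call $\Theta_w(z)$, has the following property. Every strip with centre $z$ and slope in $\Theta_w(z)$ is disjoint from $\cO\setminus\Lambda_w$. It is also disjoint from $\Lambda_w$ if $z\in T_w^*$ or $\omega_w(z)>3\tau_n$.
\end{lemma}

We now select finitely many strips for each node. Partition $P_w$ into rectangular \emph{cells}. Each cell has width at most $n^{-4}L_n$, and height at most $1/20$ of the infimum of $\omega_w$ on the cell. This needs $O(n^4)$ columns, and $O(n^4)$ rows in each of $O(n)$ dyadic ranges of $|y-y_w|$. So there are $O(n^9)$ cells, with an absolute implied constant. On each cell, $\omega_w$ varies by a factor of at most $2$.
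\begin{itemize}
\item If a cell meets $T_w^*$, choose a centre $z$ in the intersection, and take $n^{34}$ strips with this centre.
\item If a cell meets $T_w$ but not $T_w^*$, choose a centre $z$ in its intersection with $T_w$, and take one strip.
\end{itemize}
The slopes are chosen by the following rule.
\begin{equation}\label{eq:rule}
\parbox{0.85\textwidth}{Each slope is a multiple of $nh_{n-1}$ lying in $\Theta_w(z)$. Two strips attached to the same node, or to sibling nodes, have different slopes.}
\end{equation}
This can be done greedily. By \eqref{eq:scales}, each $\Theta_w(z)$ contains at least $2^{n/3}$ such multiples, and only $O(n^{43})$ are needed. From now on, ``strip'' means a selected strip.

The left and right \emph{ends} of a strip are its parts in $\{-1.1<x<-0.9\}$ and $\{0.9<x<1.1\}$. With $\Phi(r)=(1-|r|)_+$, the function
\[
\rho_S(x,y)=\frac1n\,\Phi\big(10(|x|-1)\big)\,\Phi\Big(\frac{y-\ell_S(x)}{\omega_S}\Big)
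\]
is positive exactly on the two ends of $S$.

\subsubsection{The density and its weight}

To make $\sigma$ positive away from $P_\varnothing$, we add three spokes. Let $A(x,y)=(x/L_N,\,40y/h_N)$. Then $A(P_\varnothing)\supset[-20,20]^2$, and $A(\cO)$ lies in the disc of radius $2$ about the origin. On the ends of all strips we have $|y|\le2\psi_{N+1}$, and $\psi_{N+1}L_N/h_N\le3h_{N+1}/h_N$. So $A$ maps the ends to points of norm greater than $15$ whose arguments are within $1^\circ$ of $0^\circ$ or $180^\circ$.

Choose $\Omega$ so that $A(\Omega)$ is an open equilateral triangle centred at the origin, with vertices in the directions $90^\circ$, $210^\circ$ and $330^\circ$. Take it large enough that $\Omega$ contains $P_\varnothing$ and all the ends. The \emph{spokes} form the open set $G$ of those $z\in\Omega$ for which $|Az|>15$ and the argument of $Az$ is less than $1^\circ$ from one of these three directions. Let $\rho_G=\min(1,\dist(\cdot,\RR^2\setminus G))$, and define
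\[
\rho=c_0\max\Big(\rho_G,\ \sup_S\rho_S\Big),
\]
where $c_0$ makes $\rho$ a probability density. Until Proposition \ref{prop:nondense}, we take $f=g=\rho$.

The next lemma is the heart of the construction.

\begin{lemma}\label{lem:collision}
If $\rho(p),\rho(q)>0$ and $[p,q]$ meets $\cO$, then $p$ and $q$ lie in opposite ends of the same strip.
\end{lemma}

\begin{proof}[Proof sketch]
A segment between the ends of two strips passes the obstacle at a height close to $\frac12(y_w+y_{w'})+\frac12(\theta'-\theta)$. For digits $a,a'\in\{0,1\}$ and $a''\in\{0,1,2\}$, the equation $a+a'=2a''$ forces $a=a'=a''$. So the first term either equals the height of a given obstacle point, or misses it by an amount comparable to some $h_j$. By \eqref{eq:scales} and \eqref{eq:rule}, a difference of slopes is never comparable to any $h_j$, so the second term cannot make up the difference. Appendix \ref{app:B} has the full proof.
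\end{proof}

\begin{lemma}\label{lem:estimates}
The density $\rho$ is continuous and belongs to $W^{s,1}(\RR^2)$ for all $s<1$. Its weight has the following properties.
\begin{enumerate}[(a)]
\item $\sigma\ge cn^{-2}\omega_w$ on $T_w$, and $\sigma\ge cn^{32}\omega_w$ on $T_w^*$.
\item If $z\in K(z^0)$ and $\delta=|y-y^0|\le h_N/4$, then $\sigma(z)\ge c\delta\log^{14}(1/\delta)$.
\item $\sigma\le Cn^9\tau_n$ on $\Lambda_w$.
\item $U=\Omega\setminus Z$ and $1/\sigma\in L^1_{\rm loc}(\Omega)$.
\end{enumerate}
\end{lemma}

By (c), a function of finite energy can rise from $0$ to $1$ inside the lids, and so have a jump at every point of $Z$. By (b), no limit of smooth functions can do this.

\begin{proposition}\label{prop:nondense}
For $f=g=\rho$ we have $\cH\ne\cW$.
\end{proposition}

\subsubsection{From non-density to a gap}

For any bounded densities, and for $\mathcal X\in\{\cH,\cW\}$, define
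\begin{equation}\label{eq:R}
R_{\mathcal X}=\sup_{u\in\mathcal X}\Big(2\int u(f-g)-\|\nabla u\|_\sigma^2\Big)
=\sup_{u\in\mathcal X,\ \nabla u\ne0}\frac{\big(\int u(f-g)\big)^2}{\|\nabla u\|_\sigma^2}.
\end{equation}
These numbers are finite by Lemma \ref{lem:poincare}, and they govern the two problems for small $\lambda$. We separate them by adding a small smooth bump to one copy of $\rho$. For $d>2$ we then take a product with a thin cube.

\begin{proposition}\label{prop:resistance}
For every $d\ge2$ there are a polytope $\Omega$ and densities $f\ne g$, with the regularity required in Theorem \ref{thm:B}, such that statement 1 of that theorem holds and $R_\cH<R_\cW$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:B}]
Take the data of Proposition \ref{prop:resistance}. Statements 1 and 2 are immediate.

Since $(|\nabla u|-1)_+\le|\nabla u|$, we have $\max\eqref{tGP}\ge R_\cW/(2\lambda)$ and $\sup\eqref{GP}\ge R_\cH/(2\lambda)>0$. For $u\in\cH$, put $r=\|(|\nabla u|-1)_+\|_\sigma$. Then $\|\nabla u\|_\sigma\le r+1$, and hence
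\[
J_\lambda(u)\le R_\cH^{1/2}(r+1)-\frac\lambda2r^2\le\frac{R_\cH}{2\lambda}+R_\cH^{1/2}.
\]
This gives statement 3 for small $\lambda$. Statement 4 then follows from statement 2 of Theorem \ref{thm:A}.

For statement 5, let $Q$ solve \eqref{CP}. Let $\eta_j$ be the cutoffs for $\Omega$ given by Lemma \ref{lem:cutoff}. Along a curve $\Gamma$ that meets $\partial\Omega$, the variation of $\eta_j$ is at least $\eta_j(\Gamma(0))$. Therefore
\[
\int_{\{\Gamma\text{ meets }\partial\Omega\}}\eta_j(\Gamma(0))\,dQ\le\int|\nabla\eta_j|\,i_Q\le\|\nabla\eta_j\|_\sigma\Big(\int\frac{i_Q^2}\sigma\Big)^{1/2}\longrightarrow0,
\]
so almost no curve meets $\partial\Omega$. Suppose that almost no curve meets $\Sigma$ either. Then almost every curve stays in $U$. For $u\in C^\infty(U)\cap\cW$, integration along the curves and Young's inequality give
\[
\int u(f-g)\le\int_U|\nabla u|\,i_Q\le\int\Big(\frac{i_Q^2}{2\lambda\sigma}+i_Q\Big)+\frac\lambda2\int(|\nabla u|-1)_+^2\sigma .
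\]
Such functions are dense in $\cW$; see the proof of Lemma \ref{lem:poincare}. Hence $\max\eqref{tGP}\le\min\eqref{CP}$, which contradicts (MN1) and statement 3.
\end{proof}

\section{Discussion and conclusion}\label{sec:discussion}

\subsection{Discussion}

Theorem \ref{thm:B} has a simple reading in terms of traffic. Problem \eqref{CP} charges nothing for crossing a null set, so optimal traffic takes a shortcut through $\Sigma$, although the speed limit there is zero. A smooth critic must account for this shortcut, because it has the same value on both sides of it. A critic in the weighted space may jump across $\Sigma$, and so achieves more. Every network with Lipschitz activations belongs to $H^1(\Omega)$, so no increase in width or depth closes the gap.

The example is highly structured, and we do not suggest that it arises in training. Theorem \ref{thm:A} shows that it cannot arise for Lipschitz densities, or for uniform distributions on sets of finite perimeter.

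Two questions remain open. Non-density does not involve $\lambda$, but we prove that the values differ only when $\lambda/\diam(\Omega)$ is small. We do not know whether, for fixed data, a gap can persist as $\lambda\to\infty$. We also have not found the threshold in the H\"older scale.

\subsection{Conclusion}

An optimal WGAN-GP critic exists for every pair of bounded densities. If the densities have bounded variation, this critic computes the congested transport cost and the momentum of the optimal flow. In dimension two and higher, both conclusions can fail for continuous densities that have every fractional derivative of order less than one in $L^1$.

\begin{thebibliography}{99}\small
\bibitem{Ale} G. Alessandrini. Strong unique continuation for general elliptic equations in 2D. \emph{J. Math. Anal. Appl.} 386, 2012.
\bibitem{ACB} M. Arjovsky, S. Chintala and L. Bottou. Wasserstein generative adversarial networks. \emph{ICML}, 2017.
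\bibitem{BDS} A. Kh. Balci, L. Diening and M. Surnachev. New examples on Lavrentiev gap using fractals. \emph{Calc. Var. Partial Differential Equations} 59, 2020. arXiv:1906.04639.
\bibitem{BST} G. Biau, M. Sangnier and U. Tanielian. Some theoretical insights into Wasserstein GANs. \emph{J. Mach. Learn. Res.} 22, 2021.
\bibitem{CJS} G. Carlier, C. Jimenez and F. Santambrogio. Optimal transportation with traffic congestion and Wardrop equilibria. \emph{SIAM J. Control Optim.} 47, 2008.
\bibitem{CS} V. Chiad\`o Piat and F. Serra Cassano. Some remarks about the density of smooth functions in weighted Sobolev spaces. \emph{J. Convex Anal.} 1, 1994.
\bibitem{CM} A. Chiarini and P. Mathieu. Singular weighted Sobolev spaces and diffusion processes: an example (due to V.V. Zhikov). arXiv:1802.06592.
\bibitem{ET} P. Erd\H{o}s and P. Tur\'an. On some sequences of integers. \emph{J. London Math. Soc.} 11, 1936.
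\bibitem{FMM} I. Fonseca, J. Mal\'y and G. Mingione. Scalar minimizers with fractal singular sets. \emph{Arch. Ration. Mech. Anal.} 172, 2004.
\bibitem{Gul} I. Gulrajani, F. Ahmed, M. Arjovsky, V. Dumoulin and A. Courville. Improved training of Wasserstein GANs. \emph{NeurIPS}, 2017.
\bibitem{KKB} A. Korotin, A. Kolesov and E. Burnaev. Kantorovich strikes back! Wasserstein GANs are not optimal transport? \emph{NeurIPS}, 2022.
\bibitem{KO} A. Kufner and B. Opic. How to define reasonably weighted Sobolev spaces. \emph{Comment. Math. Univ. Carolin.} 25, 1984.
\bibitem{MS} N. Meyers and J. Serrin. $H=W$. \emph{Proc. Natl. Acad. Sci. USA} 51, 1964.
\bibitem{MN} T. Milne and A. Nachman. Wasserstein GANs with gradient penalty compute congested transport. \emph{COLT}, PMLR 178:103--129, 2022. arXiv:2109.00528.
\bibitem{RW} N. Rezaei and S. Wojtowytsch. The Barron--Lipschitz energy gap and depth separation phenomena in scientific machine learning. arXiv:2607.25905.
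\bibitem{RZ} M. R\"ockner and T.-S. Zhang. Uniqueness of generalized Schr\"odinger operators, Part II. \emph{J. Funct. Anal.} 119, 1994.
\bibitem{RS} I. Z. Ruzsa and E. Szemer\'edi. Triple systems with no six points carrying three triangles. In \emph{Combinatorics (Keszthely, 1976)}, North-Holland, 1978.
\bibitem{Sta} J. Stanczuk, C. Etmann, L. M. Kreusser and C.-B. Sch\"onlieb. Wasserstein GANs work because they fail (to approximate the Wasserstein distance). arXiv:2103.01678.
\bibitem{Tol} J. M. T\"olle. Uniqueness of weighted Sobolev spaces with weakly differentiable weights. \emph{J. Funct. Anal.} 263, 2012.
\bibitem{Zhi} V. V. Zhikov. Weighted Sobolev spaces. \emph{Sb. Math.} 189, 1998.
\end{thebibliography}

\appendix
\section{Proofs}\label{sec:appendix}

\subsection{Proofs of results from Section \ref{sec:sigma}}\label{app:sigma}

\begin{proof}[Proof of Lemma \ref{lem:sigma}]
Let $M=\max(\|f\|_\infty,\|g\|_\infty)$. One of $t$ and $1-t$ is at least $1/2$, so $\sigma_t\le2^dM$. Translations and dilations act continuously on $L^2$, so $\sigma_t(z)$ is jointly continuous on $(0,1)\times\RR^d$. By dominated convergence, $\sigma$ is continuous. It vanishes outside $\Omega$ because $\Omega$ is convex.

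Let $z=(1-t)p+tq$ with $0<t<1$. A change of variables gives
\[
\sigma_t(z)=\int f(p+th)\,g(q-(1-t)h)\,dh .
\]
Each factor is positive on a set of $h$ that has density one at $0$. So $\sigma_t(z)>0$, and by continuity in $t$, $\sigma(z)>0$. For the endpoint $p$, we have
\[
\sigma_t(p)=(1-t)^{-d}\int f\Big(p+\frac t{1-t}(p-q')\Big)g(q')\,dq'\longrightarrow f(p)\qquad(t\to0),
\]
because $g$ is bounded and has bounded support. So $\sigma(p)>0$, and likewise $\sigma(q)>0$. Conversely, \eqref{eq:sigma} shows that every point of $U$ lies on a segment from $\{f>0\}$ to $\{g>0\}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:poincare}]
Given $u\in H^1_{\rm loc}(U)$, the Meyers--Serrin construction \cite{MS} gives $v\in C^\infty(U)$ with $\|u-v\|_{H^1(U)}$ arbitrarily small. Since $\sigma$ is bounded, $C^\infty(U)\cap\cW$ is dense in $\cW$. Convergence in $\cW$ implies convergence almost everywhere in $U$ along a subsequence, and hence $(\mu+\nu)$-almost everywhere. So it suffices to prove the inequalities for $u\in C^\infty(U)\cap\cW$.

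Let $X_t=(1-t)X+tY$. By Lemma \ref{lem:sigma}, $[X,Y]\subset U$ almost surely. The oscillation of $u$ on this segment is at most $O=D\int_0^1|\nabla u(X_t)|\,dt$, and $\EE O^2\le D^2\|\nabla u\|_\sigma^2$. Comparing $u(X)$, $u(Y)$ and $u(X_t)$, with $t$ uniform, gives all the claimed inequalities except the last. For the last, independence gives
\[
|u(X_t)-\EE u(Y)|\le|u(X_t)-u(X)|+\big|\EE[u(X)-u(Y)\mid X]\big|\le O+\EE[O\mid X].
\]
Take $L^2$ norms, and recall that $(u)_\sigma$ is the constant closest to $u$ in $L^2(\sigma)$.

Applying this inequality to the indicator of a component shows that $U$ is connected. The functional $J_\lambda$ is continuous, concave and invariant under adding constants. It satisfies $J_\lambda(u)\le D\|\nabla u\|_\sigma-\frac\lambda2(\|\nabla u\|_\sigma-1)_+^2$. So maximizing sequences with $(u)_\sigma=0$ are bounded in $\cW$, and their weak limit points are maximizers. The same argument applies in the closed subspace $\cH$.
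\end{proof}

\subsection{Proofs of results from Section \ref{sec:proofA}}\label{app:A}

\begin{proof}[Proof of Lemma \ref{lem:cutoff}]
It is enough to find Lipschitz functions $0\le\zeta_k\le1$, compactly supported in the given set and eventually equal to $1$ on each compact subset, such that
\begin{equation}\label{eq:cut}
\|\nabla\zeta_k\|_\sigma^2\le Ck\quad\text{and the sets }\{\nabla\zeta_k\ne0\}\text{ have bounded overlap.}
\end{equation}
Indeed, choose $j'$ with $s_j=\sum_{k=j}^{j'}1/k\ge j$, and put $\eta_j=s_j^{-1}\sum_{k=j}^{j'}\zeta_k/k$. Then $\|\nabla\eta_j\|_\sigma^2\le C/s_j\to0$. Since $\sigma$ is bounded, a slight mollification makes $\eta_j$ smooth and preserves these properties. Below, $\phi(r)=\min(1,(r-1)_+)$.

\emph{Convex sets.} The function $v=\dist(\cdot,\RR^d\setminus V)$ is concave on $V$, and $|\{z\in V\mid v(z)<\delta\}|\le C\delta$. By concavity, $v(X_t)<\delta$ implies both $v(X)<\delta/(1-t)$ and $v(Y)<\delta/t$. The densities are bounded and $X,Y$ are independent, so for small $\delta$,
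\[
\int_{\{v<\delta\}}\sigma\le\int_0^1\min\Big(1,\frac{C\delta}{1-t}\Big)\min\Big(1,\frac{C\delta}t\Big)dt\le C\delta^2\log\frac1\delta .
\]
Hence $\zeta_k=\phi(2^kv)$ satisfies \eqref{eq:cut}.

\emph{Densities of bounded variation.} Let $\epsilon=2^{-k}$ with $k\ge2$, and let $v=\int_\epsilon^{1-\epsilon}\sigma_t\,dt$. Then $0\le\sigma-v\le C_0\epsilon$, where $C_0=2^{d+1}M$. Since $\partial_i\sigma_t=(\partial_if_{1-t})*g_t$, the function $v$ is Lipschitz. Also, $\Delta\sigma_t=\sum_i(\partial_if_{1-t})*(\partial_ig_t)$ is a measure of total variation at most $C/(t(1-t))$. So $\Delta v$ has total variation at most $Ck$. Testing it against the compactly supported Lipschitz function $\min(v,2\epsilon)$ gives
\[
\int_{\{v<2\epsilon\}}|\nabla v|^2=-\int\min(v,2\epsilon)\,d(\Delta v)\le Ck\epsilon .
\]
Put $\zeta_k=\phi(v/\epsilon)$. It is supported in the compact set $\{\sigma\ge\epsilon\}\subset U$, and it equals $1$ where $\sigma\ge(C_0+2)\epsilon$. Its gradient vanishes almost everywhere outside $\{\epsilon\le\sigma\le(C_0+2)\epsilon\}$, and these sets have bounded overlap. Finally,
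\[
\|\nabla\zeta_k\|_\sigma^2\le(C_0+2)\epsilon\cdot\epsilon^{-2}\cdot Ck\epsilon\le Ck .\qedhere
\]
\end{proof}

\begin{proof}[Proof of statements 2 and 3 of Theorem \ref{thm:A}]
Let $u_0$ solve \eqref{tGP}, and let $u_1$ maximize $J_\lambda$ on $\cH$. By continuity, $J_\lambda(u_1)=\sup\eqref{GP}$. The map $u\mapsto\ww[u]$ is Lipschitz from $\cW$ to $L^2(\Omega;\RR^d)$. So approximating $u_1$ from $H^1(\Omega)$ and using (MN2) gives $\ww[u_1]=\ww_0$.

Suppose that the two values agree. Then $J_\lambda$ is constant on the segment from $u_0$ to $u_1$. So at almost every point of $U$, the convex function $\xi\mapsto\frac12(|\xi|-1)_+^2$ is affine between $\nabla u_0$ and $\nabla u_1$. A differentiable convex function has constant gradient along a segment on which it is affine. Hence $\ww[u_0]=\ww[u_1]=\ww_0$.

Conversely, suppose that $\ww[u_0]=\ww_0$. Put $r=(|\nabla u_0|-1)_+$, so that $|\ww_0|=\lambda\sigma r$. Differentiating $J_\lambda(tu_0)$ at $t=1$ gives $\int u_0(f-g)=\lambda\int(r^2+r)\sigma$. By (MN1),
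\[
J_\lambda(u_0)=\lambda\int\Big(\frac{r^2}2+r\Big)\sigma=\int\Big(\frac{|\ww_0|^2}{2\lambda\sigma}+|\ww_0|\Big)=\sup\eqref{GP}.
\]
This proves statement 2.

Under either hypothesis of statement 3, $U$ admits cutoffs $\eta_j$. If $u\in\cW$ is bounded, then $\eta_ju\in H^1(\Omega)$ and $\eta_ju\to u$ in $\cW$. Bounded functions are dense in $\cW$ by truncation, so $\cH=\cW$.

If $f>0$ almost everywhere in $\Omega$ and $z\in\Omega$, then $(z-tq)/(1-t)\in\Omega$ for all $q\in\Omega$ and all small $t$. So \eqref{eq:sigma} gives $U=\Omega$. If $d=1$, the connected set $U$ is an interval.
\end{proof}

\subsection{Proofs of results from Section \ref{sec:proofB}}\label{app:B}

\begin{proof}[Proof of Lemma \ref{lem:cones}]
Let $z=(x,y)\in\cO$ be different from $z^0$, and let $n$ be the first position at which their addresses differ. By \eqref{eq:address}, $|y-y^0|\le3h_n$. If the $n$th letter for $z$ is $2$, then $|x-x^0|\ge2\gamma_n$ by the definition of the lid. Otherwise $|x-x^0|\ge22\gamma_n-3\gamma_n$. Since $2\gamma_n>3h_n$, we get $z\notin K(z^0)$.

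Now let $z\in K(z^0)$ with $\delta\le h_N/4$. Then $z\in B_\varnothing$. Let $w$ be the longest prefix of the address of $z^0$ with $z\in B_w$, and let $a$ be the next letter. We have $\delta\le|y-y_w|+2h_n$. This gives both $\delta\le3n^4\omega_w(z)$ and $\delta\le h_{n-1}\le\gamma_n$. So $\dist(x,I_{wa})\le\gamma_n$, and hence $z\notin B_{w(1-a)}$. Also $z\notin B_{wa}$, by the choice of $w$. Therefore $z\in T_w^*$ and $|y-y_{wa}|>h_n/2$. It follows that $\delta\ge h_n/2-\tau_n\ge h_n/4$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:slopes}]
Write $\omega=\omega_w(z)$. For $z'=(x',y')\in\cO$, put $\Delta=|y'-y-\theta(x'-x)|$. The strip misses $z'$ if $\Delta\ge\omega$. In both intervals, $\theta\le\psi_n$.

Suppose first that the address of $z'$ does not begin with $w$. Let $j\le n-1$ be the first position of disagreement. Applying \eqref{eq:address} to $z'$ and $z_w$ gives $|y'-y_w|\ge h_j-\tau_j$ and $|x'-x|\le22L_{j-1}\le66L_j$. Since $|y-y_w|\le h_j/2$,
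\[
\Delta\ge h_j-\tau_j-\frac{h_j}2-66\frac{\psi_n}{\psi_j}h_j\ge\frac{h_j}4>\omega .
\]

It remains to treat addresses that begin with $wa$, where $a\in\{0,1,2\}$. For these, $|x'-x|\le66L_n$ and $|y'-y_w-ah_n|\le\tau_n$. Let $e$ be the least of the three numbers $|y-y_w-ah_n|$, attained at $a=i$.

\emph{Case 1: $e\ge n\tau_n$.} Take $\Theta_w(z)=[n^{-4}\psi_n,2n^{-4}\psi_n]$. Then $\theta|x'-x|\le132\tau_n$, so $\Delta\ge e-133\tau_n\ge e/2$. On the other hand, $\omega\le n^{-4}(e+2h_n)=n^{-4}e+2\tau_n<e/2$. So the strip misses all of $\cO$.

\emph{Case 2: $e<n\tau_n$.} Here $\omega\le3\tau_n$. Take $\Theta_w(z)=[n^{-1}\psi_n,2n^{-1}\psi_n]$. If $a\ne i$, then
\[
\Delta\ge h_n-(n+1)\tau_n-132h_n/n>\omega .
\]
If $a=i$ and $|x'-x|\ge\gamma_n$, then $\theta|x'-x|\ge n^{-2}h_n=n^2\tau_n$, so
\[
\Delta\ge(n^2-n-1)\tau_n>\omega .
\]
For $a=i\in\{0,1\}$ the condition $|x'-x|\ge\gamma_n$ always holds. Indeed, $z\notin B_{wi}$ and $e\le h_n/2$ force $\dist(x,I_{wi})>4\gamma_n$, while $\dist(x',I_{wi})\le3\gamma_n$ by \eqref{eq:address}. For $a=i=2$ we have $z'\in\Lambda_w$, and the condition holds whenever $z\in T_w^*$.
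\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:collision}]
Suppose that $p$ or $q$ lies in a spoke. Then $Ap$ and $Aq$ have norm greater than $15$ and make an angle of at most $152^\circ$. The segment between them stays at distance at least $15\cos76^\circ>3$ from the origin, so it misses $A(\cO)$. A segment between two left ends, or between two right ends, stays in $\{|x|>0.9\}$ and also misses $\cO$.

So we may assume that $p=(p_1,p_2)$ lies in the left end of a strip $S$, and that $q=(q_1,q_2)$ lies in the right end of a strip $S'$. Suppose, for a contradiction, that $S\ne S'$ and that
\[
z=(x,y)=(1-t)p+tq\in\cO .
\]
Since $|x|\le0.01$, we have $t\in[0.4,0.6]$. The number $b=t(1-t)(q_1-p_1)$ then also lies in $[0.4,0.6]$.

Let $S$ and $S'$ have slopes $\theta$ and $\theta'$, and be attached to nodes $w$ and $w'$ of levels $n-1$ and $n'-1$. Put $m=\min(n,n')$. The centre of $S$ lies in $P_w$, so
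\[
p_2=y_w+\theta(p_1-x_w)+e,\qquad |e|\le h_{n-1}/2+66h_n+\omega_S\le h_{m-1}.
\]
In the same way, $q_2=y_{w'}+\theta'(q_1-x_{w'})+e'$ with $|e'|\le h_{m-1}$. Using $(1-t)(x-p_1)=t(q_1-x)=b$, we can write the equation $y=(1-t)p_2+tq_2$ as
\begin{equation}\label{eq:collinear}
\Delta+b(\theta'-\theta)+E=0,
\end{equation}
where
\[
\Delta=(1-t)y_w+ty_{w'}-y,\qquad E=(1-t)\big(\theta(x-x_w)+e\big)+t\big(\theta'(x-x_{w'})+e'\big).
\]

Let $j$ be the first position at which the addresses of $z_w$, $z_{w'}$ and $z$ do not all agree. If there is none, set $j=\infty$ and $h_j=L_j=0$. The letters $a,a'\in\{0,1\}$ and $a''\in\{0,1,2\}$ in position $j$ are not all equal, so $0.4\le|(1-t)a+ta'-a''|\le2$. By \eqref{eq:address},
\[
h_j/3\le|\Delta|\le3h_j,\qquad |E|\le h_{m-1}+6\psi_mL_j .
\]
These bounds also hold when $j=\infty$.

\emph{Case 1: $j\le m-2$.} By \eqref{eq:scales},
\[
|b(\theta'-\theta)|+|E|\le\Big(\frac{\psi_m}{h_{m-2}}+\frac{h_{m-1}}{h_{m-2}}+6\frac{\psi_m}{\psi_j}\Big)h_j<\frac{h_j}3 .
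\]
This contradicts \eqref{eq:collinear}.

\emph{Case 2: $j\ge m-1$.} Now $|\Delta|+|E|\le4h_{m-1}+18h_m\le5h_{m-1}$. If $n=n'$, then $w$ and $w'$ are equal or are siblings. By \eqref{eq:rule}, the slopes are then different multiples of $mh_{m-1}$. If $n\ne n'$, one slope is at least $mh_{m-1}$ and the other is at most $\psi_{m+1}\le h_{m-1}$. In both situations,
\[
|b(\theta'-\theta)|\ge0.4(m-1)h_{m-1}>5h_{m-1},
\]
which again contradicts \eqref{eq:collinear}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:estimates}]
At most $C2^nn^{43}$ strips are attached to nodes of level $n-1$, and for these $\rho_S\le1/n$. So $\rho$ is a uniform limit of continuous functions. We have $\|\nabla\rho_S\|_{L^1}\le C$ and $\|\rho_S\|_{L^1}\le Ch_{n-1}$. Hence, for $|v|\le1$ and $0<s<1$,
\[
\|\rho(\cdot+v)-\rho\|_{L^1}\le C|v|+C\sum_n2^nn^{43}\min(|v|,h_{n-1})\le C|v|^s\Big(1+\sum_n2^nn^{43}h_{n-1}^{1-s}\Big).
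\]
The last series converges for every $s<1$. It follows that $\rho\in W^{s,1}$ for every $s<1$.

(a) Let $z'=(x',y')\in T_w$, and let $S$ be a strip chosen for the cell containing $z'$. By the size of the cells,
\[
|y'-\ell_S(x')|\le\omega_S/20+2\tau_n/n\le\omega_S/10 .
\]
Consider those $t$ and $q$ for which
\[
|t-\tfrac12|\le0.001,\qquad |q_1-1|\le0.01,\qquad |q_2-\ell_S(q_1)|\le\omega_S/10 .
\]
Since $|x'|\le0.01$, the point $p=(z'-tq)/(1-t)$ satisfies $|p_1+1|\le0.05$ and $|p_2-\ell_S(p_1)|\le\omega_S/2$. So $\rho_S(p),\rho_S(q)\ge1/(4n)$. These pairs $(t,q)$ therefore contribute at least $cn^{-2}\omega_S$ to the integral \eqref{eq:sigma} for $\sigma(z')$. As $\omega_S\ge\omega_w(z')/2$, this is the first bound.

If $z'\in T_w^*$, there are $n^{34}$ such strips. They have a common centre, and their slopes differ by at least $nh_{n-1}$, so their right ends are disjoint. Their contributions add, which gives the second bound.

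(b) Take $w$ as in Lemma \ref{lem:cones}. By (a), $\sigma(z)\ge cn^{28}\delta$. Also $\log(1/\delta)\le n^2$, because $\delta\ge h_n/4$.

(c) Let $z\in\Lambda_w$. By Lemma \ref{lem:collision} and the convexity of strips, a pair $(t,q)$ contributes to $\sigma(z)$ only if $t\in[0.4,0.6]$ and $q$ lies in an end of a strip that meets $\Lambda_w$. By Lemma \ref{lem:slopes}, such a strip is attached to $w$, has its centre outside $T_w^*$, and has $\omega_S\le3\tau_n$. There is at most one of these for each cell. So their ends have total area at most $Cn^9\tau_n$, and the claim follows because $\rho$ is bounded.

(d) No strip meets $Z$, so $\sigma=0$ on $Z$ by Lemma \ref{lem:collision}. By (a), $\sigma>0$ on $P_\varnothing\setminus Z$. A point $z\in\Omega\setminus P_\varnothing$ has $|Az|>20$. It lies on the boundary of a triangle $r\Omega$ with $r<1$, and the vertices of this triangle lie in the spokes. So $\sigma(z)>0$ by Lemma \ref{lem:sigma}. Thus $U=\Omega\setminus Z$. Finally, $Z$ lies in the interior of $P_\varnothing$, and by (a),
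\[
\int_{P_\varnothing}\frac1\sigma\le C\sum_n2^nL_n\,n^6\int_0^{h_{n-1}}\frac{dy}{\max(h_n,y)}\le C\sum_nn^{-4}<\infty .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:nondense}]
\emph{Step 1: a function of finite energy that jumps across $Z$.} For each node choose a smooth function $0\le\chi_w(x)\le1$ that equals $1$ within distance $2\gamma_{n-1}$ of $I_w$, vanishes beyond distance $3\gamma_{n-1}$, and has $|\chi_w'|\le2/\gamma_{n-1}$. Choose also a smooth function $\beta_w(y)$ that equals $0$ for $y\le y_w+2h_n$, equals $1$ for $y\ge y_w+2h_n+\tau_n$, and has $0\le\beta_w'\le2/\tau_n$. Define
\[
u_*=\chi_\varnothing\beta_\varnothing+\sum_wu_w,\qquad u_w=\sum_{a\in\{0,1\}}\chi_{wa}(\beta_{wa}-\beta_w).
\]
The functions $u_w$, $\chi_w\beta_w'$ and $\chi_{wa}\beta_w'$ are supported in the box $\{\dist(x,I_w)\le3\gamma_{n-1},\ 0\le y-y_w\le3h_n\}$. These boxes meet $Z$ and their diameters tend to zero. So the sums in this step are locally finite outside $Z$, and $u_*$ is smooth there.

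We have $\|u_w\|_{L^2}+\|\partial_xu_w\|_{L^2}\le C\gamma_n^{-1}h_n^{1/2}$, and $\sum_n2^n\gamma_n^{-1}h_n^{1/2}<\infty$. So $u_*$ and $\partial_xu_*$ belong to $L^2(U)$, and hence to $L^2(\sigma)$. Regrouping the terms gives
\[
\partial_yu_*=\sum_w(\chi_w-\chi_{w0}-\chi_{w1})\beta_w'\qquad\text{outside }Z .
\]
The term indexed by $w$ is supported in $\Lambda_w$ and is bounded by $2/\tau_n$. The lids are disjoint and have area at most $CL_n\tau_n$. By Lemma \ref{lem:estimates}(c),
\[
\|\partial_yu_*\|_\sigma^2\le C\sum_n2^n\cdot\tau_n^{-2}\cdot n^9\tau_n\cdot L_n\tau_n=C\sum_nn^{-2}<\infty .
\]
Thus $u_*\in\cW$.

By Lemma \ref{lem:cones}, $\partial_yu_*=0$ on each cone $K(z^0)$. Moving vertically to infinity inside the cone, we find that $u_*=\chi_\varnothing(x)$ on its upper half and $u_*=0$ on its lower half. In particular,
\begin{equation}\label{eq:jump}
u_*=\mathbf 1_{\{y>y^0\}}\qquad\text{on }K(z^0)\cap\{|y-y^0|\le h_N/4\}.
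\end{equation}

\emph{Step 2: a functional that detects the jump.} Let $\fm$ be the law of a point of $Z$ whose address consists of independent fair bits. If $L_{j+1}<\delta\le L_j$, an interval of length $2\delta$ meets at most four of the intervals of level $j$. Each of these carries mass $2^{N-j}$, and $j\le\log_2(1/\delta)$. Hence, for all $x$ and all $\delta\le L_N$,
\begin{equation}\label{eq:frostman}
\fm\{z^0\mid|x^0-x|\le\delta\}\le C\delta\log^{11}(1/\delta).
\end{equation}
Fix $\zeta\in C_c^\infty(-h_N/4,h_N/4)$ with $\zeta(0)=1$, and define
\[
F(u)=\int_Z\int_{-1}^1\int_\RR\Big[\zeta'(r)\,u+\zeta(r)\,(\xi,1)\cdot\nabla u\Big]\big(z^0+r(\xi,1)\big)\,dr\,d\xi\,d\fm(z^0).
\]

We check that $F$ is bounded on $\cW$. Restrict $dr\,d\xi\,d\fm$ to $\{2^{-k-1}<|r|\le\min(2^{-k},h_N/4)\}$, and push it forward by the map $z^0+r(\xi,1)$. For fixed $z^0$ this map has Jacobian $|r|$. So the image measure has a density $\kappa_k$, and $\kappa_k\le Ck^{11}$ by \eqref{eq:frostman}. Its mass is at most $2^{1-k}$. By Lemma \ref{lem:estimates}(b), it is concentrated where $\sigma\ge c2^{-k}k^{14}$. Therefore
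\[
\int\frac{\kappa_k^2}\sigma\le Ck^{-3},\qquad
|F(u)|\le C\sum_k\int(|u|+|\nabla u|)\kappa_k\le C\big(\|u\|_\sigma+\|\nabla u\|_\sigma\big)\sum_kk^{-3/2}.
\]

For smooth $u$, the integrand of $F$ is the derivative in $r$ of a compactly supported smooth function. So $F(u)=0$, and by continuity $F$ vanishes on $\cH$. On the other hand, \eqref{eq:jump} gives $F(u_*)=2\int_0^\infty\zeta'=-2$. Hence $u_*\notin\cH$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:resistance}]
\emph{The plane.} Write $\sigma^0$ for the weight of the pair $(\rho,\rho)$. By Lemma \ref{lem:poincare}, $\cW/\RR$ is a Hilbert space with inner product $\int\nabla u\cdot\nabla v\,\sigma^0$. By Proposition \ref{prop:nondense}, $\cH/\RR$ is a proper closed subspace. Let $\varphi$ be a unit vector orthogonal to it. Then $\nabla\cdot(\sigma^0\nabla\varphi)=0$ weakly in the connected open set $U$.

We use unique continuation in the plane \cite{Ale}. Let $a$ be measurable and locally bounded between positive constants on a connected open planar set. If a weak solution of $\nabla\cdot(a\nabla\varphi)=0$ is constant on a nonempty open subset, then it is constant.

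Fix a disc whose closure lies in $\{\rho>0\}$. By unique continuation, $\varphi$ is not constant on it. So there is a smooth function $\alpha$, supported in the disc, with $\int\alpha=0$ and $\int\alpha\varphi=1$. Let $r_\cH$ and $r_\cW$ be defined by \eqref{eq:R}, with $\alpha$ in place of $f-g$ and $\sigma^0$ in place of $\sigma$. They are finite by Lemma \ref{lem:poincare}. For $v\in\cH$, orthogonality gives
\[
2\int\alpha(v+\varphi)-\|\nabla(v+\varphi)\|_{\sigma^0}^2=2\int\alpha v-\|\nabla v\|_{\sigma^0}^2+1 .
\]
Hence $r_\cW\ge r_\cH+1$.

Now take $f=\rho+\epsilon\alpha$ and $g=\rho$, with $\epsilon>0$ small. Since $|\alpha|\le C\rho$, the function $f$ is a probability density, and $(1-C\epsilon)\sigma^0\le\sigma\le(1+C\epsilon)\sigma^0$. So $U$, $\cH$ and $\cW$ are unchanged, and $1/\sigma\in L^1_{\rm loc}(\Omega)$. For small $\epsilon$,
\[
R_\cH\le\frac{\epsilon^2r_\cH}{1-C\epsilon}<\frac{\epsilon^2r_\cW}{1+C\epsilon}\le R_\cW .
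\]

\emph{Higher dimensions.} Keep the notation $f,g,\sigma,\cH,\cW$ for the planar objects. Let $V=(-1,1)^{d-2}$, and let $k(\xi)=\prod_i\Phi(\xi_i)$, a probability density on $V$. For $0<\eta\le1$, consider on $\Omega\times\eta V$ the densities $f(z)k_\eta(\xi)$ and $g(z)k_\eta(\xi)$. They have the required regularity. Rescaling $\xi$ reduces them to the case $\eta=1$, with $|\nabla u|^2$ in \eqref{eq:R} replaced by $|\nabla_zu|^2+\eta^{-2}|\nabla_\xi u|^2$. The weight is then
\[
\bar\sigma(z,\xi)=\int_0^1\sigma_t(z)\,(k_{1-t}*k_t)(\xi)\,dt .
\]
The second factor is bounded, and it extends to a continuous positive function on $[0,1]\times V$. So $\bar\sigma(z,\xi)$ is comparable to $\sigma(z)$, uniformly for $\xi$ in compact subsets of $V$. In particular, $\{\bar\sigma>0\}=U\times V$, and $1/\bar\sigma$ is locally integrable in $\Omega\times V$.

Denote the corresponding spaces by $\bar\cH$ and $\bar\cW$, and the quantities \eqref{eq:R} by $R_{\bar\cH}(\eta)$ and $R_{\bar\cW}(\eta)$. Since $\int\bar\sigma\,d\xi=\sigma$, testing with functions of $z$ alone gives $R_{\bar\cW}(\eta)\ge R_\cW$.

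Let $u_\eta\in\bar\cH$ be the maximizer of mean zero for the first expression in \eqref{eq:R}. Its energy is $R_{\bar\cH}(\eta)\le R_{\bar\cH}(1)$. So, along a sequence $\eta\to0$, it converges weakly to some $u\in\bar\cH$ with $\nabla_\xi u=0$. Thus $u$ is a function of $z$. Averaging over $\xi\in\frac12V$ is a bounded map from $\bar\cW$ to $\cW$. It preserves smoothness and fixes $u$, so $u\in\cH$. By weak lower semicontinuity, along this sequence,
\[
\limsup R_{\bar\cH}(\eta)\le2\int u(f-g)-\|\nabla u\|_\sigma^2\le R_\cH<R_\cW .
\]
Hence $R_{\bar\cH}(\eta)<R_{\bar\cW}(\eta)$ for some $\eta$.

\emph{Statement 1 of Theorem \ref{thm:B}.} We return to the notation of that theorem. The zero set $\Sigma$ is $Z$ if $d=2$, and $Z\times\eta V$ otherwise. It can be covered by $C2^nL_n^{2-d}$ cubes of side $L_n$. Since $2^nL_n\to0$, it has zero $(d-1)$-dimensional measure. We have seen that $1/\sigma\in L^1_{\rm loc}(\Omega)$. So for $u\in\cW$, the Cauchy--Schwarz inequality shows that $u$ and $\nabla u$ are locally integrable in $\Omega$. Almost every line parallel to a coordinate axis misses $\Sigma$. The characterization of Sobolev functions by absolute continuity on lines then gives $u\in W^{1,1}_{\rm loc}(\Omega)$. Hence $\cW=H^1(\Omega,\sigma)$.
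\end{proof}

\end{document}
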